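# Additive Functions Are Extremal for Concentration in Product Spaces, up to a Polylogarithmic Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a product of $n$ finite metric probability spaces of diameter at most one, with the sum metric. We prove that two sets of measure at most $1/2$ cannot be farther apart than two opposite half-spaces of at least the same measures, apart from an additive term polylogarithmic in $n$. Nothing is lost in the probabilities, and the constants do not depend on the factors. To this accuracy, the optimal distance is expressed through Rényi divergences of single coordinates. For finite alphabets and differences bounded by one, we also determine the optimal distribution-dependent form of McDiarmid's inequality to the same accuracy, at every confidence level of at least $1/2$.

## I. Introduction

A function of independent random variables with bounded differences has sub-Gaussian tails, by McDiarmid's inequality [1]. Refinements that use the underlying distribution follow from Marton's transportation argument [2] and sharpened forms of Pinsker's inequality [3], [4]. Esposito, Vandenbroucque and Gastpar [5] improved these refinements for sums by means of Rényi divergence. They also showed that the required transport inequality, of order below one, breaks down when one of the two measures is not a product. Two questions remain. What is the best distribution-dependent bound, and can a general function behave worse than a sum?

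Geometrically, one asks how far apart two sets of given measures can be. Exact answers are known for special spaces, such as the uniform cube and grid [6], [7], and Bentkus [8] studied the worst case over all distributions. For powers of a general finite space, Alon, Boppana and Spencer [9] found the exponential rate of concentration and showed that level sets of sums attain it. Further exponents were obtained in [10]–[12]. It was also asked in [9] whether level sets of variance-maximising sums are exactly extremal, and Yancey [13] gave a counterexample. The transport bounds behind these rates assign the entropy $\log(1/a)$ to a set of measure $a$. For a fixed factor and $a=1/2$, this overestimates the distance by order $\sqrt n$.

We show that, for factors of diameter at most one and $a\le1/2$, the correct entropy is $\Phi^{-1}(a)^2/2$, where $\Phi$ is the standard normal distribution function. With this choice, transport between *product* measures gives the answer for *arbitrary* sets up to a polylogarithmic shift. The result is uniform from the central limit range to the extreme tails. For the binomial law, the same normalisation appears in [14].

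The proof has two parts. An induction on the coordinates, in the spirit of Bobkov [15], gives the sharp bound for any function that has been mixed slightly with an additive one. We then show that nearly extremal sets are almost separated by an additive function, so that the mixing costs little. The second part reveals two points in opposite orders. This is a discrete relative of the time reversal used by Courtade, Fathi and Mikulincer [16] to prove Fathi's inequality [17]. It also uses conditioning on a few random coordinates, as in [18], and is analogous to the stability of Gaussian transport inequalities [19].

## II. Preliminaries

### A. Notation and tilts

Let $(\mathcal X_i,d_i)$, $i\le n$, be finite metric spaces of diameter at most one, with fully supported probability measures $\mu_i$. Put $\mu=\bigotimes_i\mu_i$ and $d=\sum_id_i$. *Lipschitz* means 1-Lipschitz. Bounded differences with constants $c_i\le1$ correspond to $d_i=c_i\mathbf 1_{\{x_i\ne y_i\}}$.

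An *additive* function is a sum $S=\sum_is_i(x_i)$ of Lipschitz functions. Its sublevel and superlevel sets are *half-spaces*. A *section* of a function is obtained by fixing all coordinates but one.

We write $\ell=\log n$. The constants $c,C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, are absolute. Since distances are at most $n$, we may assume in proofs that $n$ is large.

Write $\langle g,p\rangle=\mathbb E_p g$ and $\|g\|^2=\operatorname{Var}_\mu g$. Let $v_i$ be the largest variance of a Lipschitz function on $\mathcal X_i$, and put $V=\sigma^2=\sum_iv_i$. Let $\mu^g$ be the probability measure proportional to $e^g\mu$, and let
$$M_x(g)=x^{-1}\log\mathbb E_\mu e^{xg}.$$
We use the same notation on a single factor. With $D$ denoting KL divergence, for $x\neq0$,
$$\langle g,p\rangle=M_x(g)+\big[D(p\|\mu)-D(p\|\mu^{xg})\big]/x,\tag{1}$$
$$M_x(g)=M_x(h)+\langle g-h,\mu^{xh}\rangle+D(\mu^{xh}\|\mu^{xg})/x.\tag{2}$$

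Let $g,h$ be Lipschitz on $\mathcal X_i$ and let $|x|\le1$. The tilts then have densities between $c$ and $C$. Differentiating $M_x(g)=\int_0^1\langle g,\mu^{uxg}\rangle\,du$ gives
$$\partial_xM_x(g)=(1+O(x))\tfrac12\|g\|^2,\qquad |\partial_x^2(M_x(g)-M_x(h))|\lesssim\sqrt{v_i}\,\|g-h\|.\tag{3}$$
The KL, $\chi^2$ and squared Hellinger divergences between $\mu^{xg}$ and $\mu^{xh}$ are all $\asymp x^2\|g-h\|^2$. By (1) and the Hellinger triangle inequality, every $p$ therefore satisfies
$$\begin{aligned}D(p\|\mu^{xg})&\le2D(p\|\mu^{xh})+Cx^2\|g-h\|^2,\\ x^2\|g-h\|^2&\lesssim D(p\|\mu^{xg})+D(p\|\mu^{xh}).\end{aligned}\tag{4}$$

We use two standard facts.

- *Bernstein's bound.* For Lipschitz $f$ and $|x|\le1$, one has $\log\mathbb Ee^{x(f-\mathbb Ef)}\lesssim x^2V$ under any product measure whose factors are at most $C\mu_i$.
- *The Berry–Esseen bounds* [20]. Consider a sum of independent variables of oscillation at most one, with variance $s^2$. Its distribution function is within $O(1/s)$ of the matching normal one, and expectations of Lipschitz functions agree within $O(1)$.

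### B. Additive functions

For $\lambda,\kappa>0$, put $\eta=\lambda+\kappa$ and
$$H(g)=M_\lambda(g)-M_{-\kappa}(g)=\lambda^{-1}D_{1+\kappa/\lambda}(\mu\|\mu^{\lambda g}),\tag{5}$$
where $D_a$ is Rényi divergence of order $a$. Let $G_i$ be the maximum of $H$ over Lipschitz functions on $\mathcal X_i$, and let $G=\sum_iG_i$. Define the deficits $\delta(g)=G_i-H(g)$ and $\delta(S)=\sum_i\delta(s_i)$.

For $\lambda,\kappa\le1$, (2) and (3) give $G_i=(1+O(\eta))\eta v_i/2$ and
$$H(g)-H(s)-\langle g-s,\mu^{\lambda s}-\mu^{-\kappa s}\rangle\asymp\eta\|g-s\|^2.\tag{6}$$

For additive $S$ and $z\ge0$, let
$$T_S(z)=\max_{D(\rho\|\mu)\le z^2/2}\mathbb E_\rho S=\inf_{x>0}\Big\{M_x(S)+\frac{z^2}{2x}\Big\}.\tag{7}$$
The maximum is attained by a tilt $\mu^{xS}$ with $x\in[0,\infty]$, which is a product measure.

**Lemma 1.** *One has $\mu(S\ge T_S(z)-C\ell)\ge\Phi(-z)$ and $\mu(S\ge T_S(z)+C\ell)\le(1-n^{-2})\Phi(-z)$.*

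*Proof.* Let $t$ and $s^2$ be the mean and variance of $S$ under $\mu^{xS}$, and let $y^2/2=D(\mu^{xS}\|\mu)$. Then $t=T_S(y)$.

First let $x\le c$. Then $y=xs(1+O(x))$ and $T_S'(y)=y/x\asymp s\asymp\|S\|$. Put $\Psi(u)=e^{u^2/2}\Phi(-u)$. Berry–Esseen under the tilt, together with $|\Psi'(u)|\lesssim(1+u)^{-2}$, gives
$$\mu(S\ge t)=e^{-y^2/2}\big(\Psi(xs)+O(1/s)\big)=\Phi(-y)+O(e^{-y^2/2}/s).$$
If $\|S\|$ exceeds a large constant, this lies between $\Phi(-y-C/s)$ and $\Phi(-y+C/s)$. Taking $y=z\pm C'/\|S\|$ proves both claims, with a constant shift, when the tilt for $z$ is at most $c/2$. If this choice makes $y$ negative, use Berry–Esseen under $\mu$ instead. If $\|S\|\lesssim1$, then $z\lesssim1$ and Chebyshev's inequality suffices.

Now let the tilt $x$ for $z$ exceed $c/2$. The second claim follows from $\mu(S\ge T_S(z)+a)\le e^{-z^2/2-xa}$ and $z^2/2\le xn$, and it is trivial for $x=\infty$.

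For the first claim, put $t=T_S(z)-C'\ell$. If $t\le\mathbb E S$, or if the tilt $x'$ with mean $t$ is at most $c/2$, apply the previous case. Otherwise, Berry–Esseen or Chebyshev gives $\mu^{x'S}(|S-t|\le C)\gtrsim n^{-1/2}$. Convexity of the rate function gives $D(\mu^{x'S}\|\mu)\le z^2/2-C'\ell x'$. Hence
$$\mu(S\ge t-C)\gtrsim n^{-1/2}e^{-z^2/2+(C'\ell-C)x'},$$
which suffices when $C'$ is large. ∎

For $z,z'\ge0$, define
$$\Theta(z,z')=\max\{\mathbb E_\rho S-\mathbb E_\omega S\},\tag{8}$$
where $S$ is additive and $\rho,\omega$ are product measures with $D(\rho\|\mu)\le z^2/2$ and $D(\omega\|\mu)\le z'^2/2$. Define also
$$\Theta_{\lambda,\kappa}=G+\frac{z^2}{2\lambda}+\frac{z'^2}{2\kappa}.\tag{9}$$

**Lemma 2.** $\Theta(z,z')\le\inf_{\lambda,\kappa>0}\Theta_{\lambda,\kappa}\le\Theta(z,z')+3$.

*Proof.* Let $\mathcal P_i\subset\mathbb R^3$ be the compact set of triples $(\langle g,p-q\rangle,D(p\|\mu_i),D(q\|\mu_i))$ with $g$ Lipschitz. By (1) and the minimax theorem, the infimum is the largest first coordinate in $\sum_i\operatorname{conv}\mathcal P_i$ subject to the two entropy constraints. By the Shapley–Folkman lemma [21], any point of this set is a sum in which all but three terms lie in $\mathcal P_i$ itself. Replace those three terms by zero. ∎

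## III. Main Results

**Theorem 1.** *Let $n\ge3$, let the factors be finite and of diameter at most one, and let $z,z'\ge0$.*

*(a) If $\mu(B)\ge\Phi(-z)$ and $\mu(A)\ge\Phi(-z')$, then*
$$d(A,B)\le\Theta(z,z')+C(\log n)^C.$$

*(b) There are an additive $S$ and numbers $t,t'$ with $\mu(S\ge t)\ge\Phi(-z)$, $\mu(S\le t')\ge\Phi(-z')$ and*
$$t-t'\ge\Theta(z,z')-C\log n.$$

Part (b) is Lemma 1 applied to $\pm S$, where $S$ is optimal in (8). The case $z'=0$ of the theorem describes deviations from the median. For the mean we have the following.

**Theorem 2.** *Under the same assumptions, let $r^*(z)$ be the largest $r$ such that $\mu(f-\mathbb E_\mu f\ge r)\ge\Phi(-z)$ for some Lipschitz $f$. With $Z$ standard normal,*
$$\big|r^*(z)-\Theta(z,0)-\sigma\,\mathbb E(Z-z)_+\big|\le C(\log n)^C.$$
*A truncated additive function $\min(S,t)$ attains $r^*(z)$ to this accuracy.*

**Remark 1.** We have not optimised the power of $\log n$, and we do not know whether the error can be made constant. Theorem 1 does not give the optimal distance when one set is prescribed a measure greater than $1/2$.

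## IV. An Induction on the Coordinates

For $\alpha\le\beta$, define the quantile gap
$$\Delta_f(\alpha,\beta)=\max\{q-q':\ \mu(f\ge q)\ge\Phi(-\beta),\ \mu(f\le q')\ge\Phi(\alpha)\}.$$
Fix $\varepsilon\in[0,1/2]$ and an additive $S$. Let $\mathcal G_i=\{(1-\varepsilon)g+\varepsilon s_i:g\text{ Lipschitz}\}$. Let $\mathcal F_k$ consist of the functions of the first $k$ coordinates whose sections lie in the corresponding $\mathcal G_i$.

Let $U$ be an increasing bijection of $\mathbb R$. We say that $U$ has *rate $\theta$ at $\beta$ with accuracy $\gamma$* if, on the set $\{a:|U(a)-U(\beta)|\le3\}$, the derivative $U'$ is positive and absolutely continuous and
$$|a/U'(a)+U''(a)/U'(a)^2-\theta|\le\gamma\quad\text{a.e.}$$

**Lemma 3.** *Let $U^\pm$ be increasing bijections such that $\Delta_f(\alpha,\beta)\le U^+(\beta)-U^-(\alpha)+b$ for all $f\in\mathcal F_{k-1}$ and all $\alpha\le\beta$. Fix $\alpha\le\beta$. Suppose that $U^+$ has rate $\theta$ at $\beta$ and $U^-$ has rate $\theta'$ at $\alpha$, with accuracy $\gamma\le c$ and $|\theta|,|\theta'|\le1$. Then every $f\in\mathcal F_k$ with $\Delta_f(\alpha,\beta)>1$ satisfies*
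$$\Delta_f(\alpha,\beta)\le U^+(\beta)-U^-(\alpha)+b+\max_{g\in\mathcal G_k}\{M_\theta(g)-M_{\theta'}(g)\}+C\gamma v_k.$$

*Proof.* Put $d'(x,y)=(1-\varepsilon)d_k(x,y)+\varepsilon(s_k(x)-s_k(y))$. This satisfies the triangle inequality, is at most one, and $\mathcal G_k=\{g:g(x)-g(y)\le d'(x,y)\}$.

Let $q,q'$ attain $r=\Delta_f(\alpha,\beta)$, and let $f_x$ be $f$ with last coordinate $x$. Define $\beta_x,\alpha_y$ by $\mu(f_x\ge q)=\Phi(-\beta_x)$ and $\mu(f_y\le q')=\Phi(\alpha_y)$. The event $\{f_y\ge q-d'(x,y)\}$ has measure at least $\Phi(-\beta_x)$ and is disjoint from $\{f_y\le q'\}$. Thus $\alpha_y\le\beta_x$. Whenever both events have positive measure, the hypothesis applied to $f_y$ gives
$$r-d'(x,y)\le U^+(\beta_x)-U^-(\alpha_y)+b,$$
with the convention $U^+(\infty)=\infty$.

Let $g\in\mathcal G_k$ be the centred version of $x\mapsto\min_y\{d'(x,y)-U^-(\alpha_y)\}$. For some $t,t'$ with $t-t'=r-b$, we have $U^+(\beta_x)\ge t-g(x)$ and $U^-(\alpha_y)\le t'-g(y)$. With $F^\pm=\Phi\circ(U^\pm)^{-1}$, averaging gives
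$$\mathbb EF^+(t-g)\le\Phi(\beta),\qquad \mathbb EF^-(t'-g)\ge\Phi(\alpha).$$

Let $t_*\ge t$ solve $\mathbb EF^+(t_*-g)=\Phi(\beta)$, so that $|t_*-U^+(\beta)|\le1$. The rate assumption says that the density $p$ of $F^+$ obeys $p(t_*-u)=p(t_*)e^{\theta u}(1+O(\gamma|u|))$ for $|u|\le2$. For $m=M_\theta(g)=O(v_k)$ we have $\mathbb E\int_m^ge^{\theta u}du=0$. Therefore
$$\Phi(\beta)-F^+(t_*-m)=-\mathbb E\int_m^gp(t_*-u)\,du=O(\gamma v_k)\,p(t_*).$$
Hence $t\le U^+(\beta)+M_\theta(g)+C\gamma v_k$. In the same way, $t'\ge U^-(\alpha)+M_{\theta'}(g)-C\gamma v_k$. ∎

The first application is a Gaussian estimate, which is accurate near the centre.

**Proposition 1.** *For Lipschitz $f$ and $\alpha\le\beta$,*
$$\Delta_f(\alpha,\beta)\le\sigma(\beta-\alpha)+C(\alpha^2+\beta^2+\ell).\tag{10}$$

*Proof.* Take $\varepsilon=0$ and $V_k=\sum_{i\le k}v_i$. Choose large constants $\Lambda_0$ and then $\sigma_0$, and put $\sigma_k=\sigma_{k-1}+v_k/(2\sigma_{k-1})$. Then $\sigma_0^2+V_k\le\sigma_k^2\le V_k+C\log(2+V_k)$.

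Let $U_k^\pm(\beta)=\sigma_k\beta+\Lambda_0\beta|\beta|/2$. The function $U_{k-1}^\pm$ has rate $\theta=\beta/(\sigma_{k-1}+\Lambda_0|\beta|)$ at $\beta$, with accuracy $(\Lambda_0+3)/\sigma_{k-1}^2$. Let $\theta'\le\theta$ be its rate at $\alpha$. By (3),
$$M_\theta(g)-M_{\theta'}(g)\le\frac{v_k}2\int_{\theta'}^\theta\frac{dx}{(1-\Lambda_0|x|)^2}=(\sigma_k-\sigma_{k-1})(\beta-\alpha).$$
Lemma 3 and induction give $\Delta_f\le U_n^+(\beta)-U_n^-(\alpha)+1+C\sum_kv_k/\sigma_{k-1}^2$, which implies (10). ∎

Away from the centre, the maximising $g$ in Lemma 3 may change with $(\alpha,\beta)$. Mixing $f$ with an additive function controls the resulting loss.

**Proposition 2.** *Let $0<\kappa\le\lambda\le c$. Let $f$ be Lipschitz, let $S$ be any additive function, and put $\tilde f=(1-\lambda)f+\lambda S$. There is $\sigma'\asymp\sigma$ such that, for all $\alpha\le\beta$,*
$$\Delta_{\tilde f}(\alpha,\beta)\le G+\frac{\beta^2}{2\lambda}+\frac{\alpha^2}{2\kappa}+C\ell,\tag{11}$$
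$$\Delta_{\tilde f}(\alpha,\beta)\le G+\frac{\beta^2}{2\lambda}-\sigma'\alpha+C(\alpha^2+\kappa^2V+\ell).\tag{12}$$

*Proof.* Take $\varepsilon=\lambda$ and $m_i(x)=M_x(s_i)+x\delta(s_i)/\eta$. Then $m_i(\lambda)-m_i(-\kappa)=G_i$ and $|m_i''|\lesssim v_i$. Consequently $2m_i'(x)=(1+O(\lambda))v_i$ for $|x|\le2\lambda$. Put
$$\tau_k=2\sum_{i\le k}m_i'(\lambda),\quad\tau_k'=2\sum_{i\le k}m_i'(-\kappa),\quad u_k=\beta-\lambda\sqrt{\tau_k},\quad u_k'=-\alpha-\kappa\sqrt{\tau_k'}.$$
With $P_k(u)=\max(u,-10\lambda\sqrt{V_k})^2$, define
$$\begin{aligned}U_k^+(\beta)&=\sum_{i\le k}m_i(\lambda)-\tfrac12\lambda\tau_k+\sqrt{\tau_k}\,\beta+\Lambda P_k(u_k),\\ U_k^-(\alpha)&=\sum_{i\le k}m_i(-\kappa)+\tfrac12\kappa\tau_k'+\sqrt{\tau_k'}\,\alpha-\Lambda P_k(u_k').\end{aligned}$$
Here $\Lambda$ is a large constant, and $c$ is chosen afterwards so that $\Lambda\lambda$ is small. These functions are increasing bijections when $V_k>0$. We prove by induction that, on $\mathcal F_k$,
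$$\Delta(\alpha,\beta)\le U_k^+(\beta)-U_k^-(\alpha)+C_1\ell+C_2\sum_{j\le k}\frac{v_j}{1+V_j}.\tag{13}$$

We always have
$$U_k^+(\beta)-U_k^-(\alpha)\ge\sqrt{V_k}(\beta-\alpha)-C(\lambda^2V_k+\alpha^2+\beta^2)+\Lambda\big(P_k(u_k)+P_k(u_k')\big).$$
Suppose $\max(|u_k|,|u_k'|)\ge\lambda\sqrt{V_k}/10$. Since $u_k+u_k'\ge-3\lambda\sqrt{V_k}$, we get $P_k(u_k)+P_k(u_k')\gtrsim\lambda^2V_k+\alpha^2+\beta^2$, and (13) follows from Proposition 1. If the maximum is smaller and $\lambda^2V_k\le1$, then $\alpha,\beta=O(1)$ and Proposition 1 again suffices.

In the remaining case the right side of (13) exceeds one, and we apply Lemma 3. Abbreviate $\tau=\tau_{k-1}$, $u=u_{k-1}$ and $J=\sqrt\tau+2\Lambda u$. The function $U_{k-1}^+$ has rate $\theta=\beta/J$ with accuracy $O(\Lambda/V_k)$, and
$$\theta-\lambda=(1-2\Lambda\lambda)u/J,\qquad|\theta-\lambda|\le\lambda/8.$$
The $\tau$-derivative of $-\lambda\tau/2+\sqrt\tau\beta+\Lambda(\beta-\lambda\sqrt\tau)^2$ is
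$$\frac{(\theta-\lambda)J}{2\sqrt\tau}\ge\frac{\theta-\lambda}2+\frac\Lambda2(\theta-\lambda)^2,$$
and its second derivative is $O(1/V_k)$. Since $|m_k''|\lesssim v_k$, Taylor's formula gives
$$U_k^+(\beta)-U_{k-1}^+(\beta)\ge m_k(\theta)+\tfrac14\Lambda v_k(\theta-\lambda)^2-Cv_k/V_k.$$
Symmetrically, $U_{k-1}^-$ has a rate $\theta'$ with $|\theta'+\kappa|\le\lambda/8$, and
$$U_k^-(\alpha)-U_{k-1}^-(\alpha)\le m_k(\theta')-\tfrac14\Lambda v_k(\theta'+\kappa)^2+Cv_k/V_k.$$

For $g\in\mathcal G_k$, put $\varphi(x)=M_x(g)-m_k(x)$ and $a=|\theta-\lambda|+|\theta'+\kappa|$. The strong convexity (6) gives $\varphi(\lambda)-\varphi(-\kappa)=H(g)-G_k\le-c\lambda\eta\|g-s_k\|^2$. The bound (3) on $\varphi''$ then yields
$$\frac{\varphi(\theta)-\varphi(\theta')}{\theta-\theta'}\le-c\lambda\|g-s_k\|^2+Ca\sqrt{v_k}\|g-s_k\|\le\frac{Cv_ka^2}{\lambda}.$$
As $0<\theta-\theta'\le3\lambda$, we get $\varphi(\theta)-\varphi(\theta')\le Cv_ka^2$, with $C$ independent of $\Lambda$. The two terms containing $\Lambda$ absorb this, which proves (13).

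Finally, $\sqrt{\tau_n}\beta-\lambda\tau_n/2=(\beta^2-u_n^2)/(2\lambda)$ and $\Lambda P_n(u_n)\le u_n^2/(2\lambda)$. The same calculation for $\alpha$ gives (11). Using $P_n(u_n')\lesssim\alpha^2+\kappa^2V$ instead gives (12), with $\sigma'=\sqrt{\tau_n'}$. ∎

## V. Additive Minorants

Put $\bar\lambda=\min(\lambda,1)$. For a law $p$ and a Lipschitz $g$ on $\mathcal X_i$, define
$$e_p(g)=\delta(g)+\frac{D(p\|\mu^{\lambda g})}\lambda=G_i+\frac{D(p\|\mu_i)}\lambda-\langle g,p\rangle+M_{-\kappa}(g)\ \ge0.\tag{14}$$

**Lemma 4.** *If $\kappa\le c$, then $\bar\lambda\|g-h\|^2\lesssim e_p(g)+e_p(h)$ for all Lipschitz $g,h$ and all $\lambda>0$.*

*Proof.* Normalise so that $M_\lambda(g)=M_\lambda(h)=0$. Then $\psi=g-h$ satisfies $|\psi|\le2$. For any law $q$, with $\xi=\log(q/p)$,
$$D(p\|q)\ge\mathbb E_p(e^\xi-1-\xi)\gtrsim\mathbb E_p\min(\xi^2,|\xi|).$$
The functions $\xi$ for $q=\mu^{\lambda g}$ and $q=\mu^{\lambda h}$ differ by $\lambda\psi$. Hence $\bar\lambda\,\mathbb E_p\psi^2\lesssim e_p(g)+e_p(h)$.

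The function $g_*=(g+h)/2-\psi^2/8$ is Lipschitz, because its partial derivatives in $g$ and $h$ are nonnegative and sum to one. By (14) and (2),
$$0\le e_p(g_*)\le\tfrac12\big(e_p(g)+e_p(h)\big)+C\kappa\|\psi\|^2+\tfrac18\mathbb E_p\psi^2-c'\,\mathbb E_\mu\psi^2$$
with an absolute $c'>0$. The claim follows for small $\kappa$. ∎

Let $X\sim\nu$ and reveal its coordinates one at a time. Unless stated otherwise, the order is that of independent uniform *clocks* $\theta_i\in[0,1]$, independent of $X$. Let $p_i$ be the law of $X_i$ given the order and the earlier coordinates. Let $h_i$ be a $\mu_i$-centred minimiser of $e_{p_i}$, chosen by a fixed rule. Set
$$s_i=\mathbb Eh_i,\qquad S^\nu=\sum_is_i,\qquad\mathcal E=\sum_i\mathbb E\big[e_{p_i}(h_i)+\kappa\|h_i-s_i\|^2\big].$$

Given a Lipschitz $f$ and a point $y$, let $g_i$ be the section of $f$ whose earlier coordinates come from $X$ and whose later coordinates come from $y$. Then $f(X)-f(y)=\sum_i[g_i(X_i)-g_i(y_i)]$. The chain rule and (14) give, for a fixed or a random order,
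$$f(y)=\mathbb E_\nu f-G-\frac{D(\nu\|\mu)}\lambda+\sum_i\mathbb E\big[e_{p_i}(g_i)+g_i(y_i)-M_{-\kappa}(g_i)\big].\tag{15}$$

**Lemma 5.** *Let $\kappa\le c\bar\lambda$, $S=S^\nu$ and $\omega=\mu^{-\kappa S}$. There is a function $\xi$ with $\mathbb E_\omega e^{c\bar\lambda\xi}\le1$ such that*
$$f\ge\mathbb E_\nu f-G-D(\nu\|\mu)/\lambda+S-M_{-\kappa}(S)+c\mathcal E-\xi.\tag{16}$$
*This also holds if a fair coin first selects $\nu$ from two measures and all expectations, including those defining $S$, include the coin.*

*Proof.* By (2) and $\mathbb Eh_i=s_i$, the sum in (15) equals $S(y)-M_{-\kappa}(S)$ plus
$$\sum_i\mathbb E\big[e_{p_i}(g_i)+D(\omega_i\|\mu^{-\kappa g_i})/\kappa\big]+\sum_i\mathbb E\big[\psi_i(y_i)-\langle\psi_i,\omega_i\rangle\big],$$
where $\psi_i$ is the conditional expectation of $g_i-h_i$ given the order. By Lemma 4, the minimality of $h_i$ and Jensen's inequality, the first sum is at least $c\mathcal E+c\bar\lambda\sum_i\mathbb E\|\psi_i\|^2$. So (16) holds with
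$$\xi(y)=-\mathbb E\sum_i\big[\psi_i(y_i)-\langle\psi_i,\omega_i\rangle+c\bar\lambda\|\psi_i\|^2\big].$$
For a fixed order, $\psi_i$ depends only on the later coordinates of $y$. Under $\omega$, the centred terms are therefore martingale differences in the reverse order. They are bounded by two and have conditional variances $O(\|\psi_i\|^2)$. This gives the exponential bound for each order, and Jensen's inequality gives it for the average. ∎

## VI. Separation of Arbitrary Sets

We now prove Theorem 1(a).

### A. Reductions

By Lemma 2, it suffices to fix $\lambda,\kappa$, suppose that
$$r:=d(A,B)=\Theta_{\lambda,\kappa}+\Gamma,\qquad\Gamma\ge0,$$
and prove $\Gamma\lesssim\ell^C$.

By symmetry we may assume $\kappa\le\lambda$. We may also assume $\kappa\ge1/n$, since raising the multipliers to $1/n$ increases $\Theta_{\lambda,\kappa}$ by $O(1)$ at most. Decreasing $z,z'$ if necessary, assume $\mu(B)\le e^{-z^2/2}$ and $\mu(A)\le e^{-z'^2/2}$. Since $r\le n$, we have $z^2\le2\lambda n$ and $z'^2\le2\kappa n$.

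Put $f=d(\cdot,A)$, $L=\ell/\bar\lambda$ and $K=100$. For an additive $S$, write
$$t_1=M_\lambda(S)+\frac{z^2}{2\lambda},\qquad t_0=M_{-\kappa}(S)-\frac{z'^2}{2\kappa},$$
so that $t_1-t_0=\Theta_{\lambda,\kappa}-\delta(S)$.

Let $\mu_B=\mu(\cdot\mid B)$, and call a probability measure $\nu$ *admissible* if $\nu\le n^5\mu_B$. For such $\nu$,
$$D(\nu\|\mu)\ge z^2/2,\qquad\log(d\nu/d\mu)\le z^2/2+C\lambda L.\tag{17}$$

Let $Y\sim\nu'\le n^5\mu_A$ be independent of $X\sim\nu$. Use a fixed order, and let $q_i$ be the law of $Y_i$ given the later coordinates. Averaging (15) over $y=Y$ and using (1) gives
$$\Gamma+\sum_i\mathbb E\Big[\delta(g_i)+\frac{D(p_i\|\mu^{\lambda g_i})}\lambda+\frac{D(q_i\|\mu^{-\kappa g_i})}\kappa\Big]\lesssim\frac{\ell}{\min(\kappa,1)}.\tag{18}$$
When $\kappa$ is small, Lemma 5 does better.

**Lemma 6.** *Let $\kappa\le\ell^{-K}\bar\lambda$. Let $\nu$ be admissible, or a fair choice between two admissible measures, and let $S=S^\nu$. Then $\Gamma+\mathcal E\lesssim L$. Moreover, for $t'=t_0+CL$,*
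$$\mu(S\le t_0-C\ell)<(1-n^{-5})\mu(A)\le\mu(A\cap\{S\le t'\}).\tag{19}$$

*Proof.* By (16), on $A$ we have $S\le t_0+CL-\Gamma-c\mathcal E+\xi$. Hence $d\mu/d\omega\lesssim e^{-z'^2/2+\kappa\xi}$ on $A$. The exponential bound on $\xi$ gives $\mu(A\cap\{\xi>C'L\})\le n^{-5}\mu(A)$ for large $C'$.

Thus $S\le t'-\Gamma-c\mathcal E$ on all but an $n^{-5}$ fraction of $A$. Since $t_0\le-T_{-S}(z')$, Lemma 1 gives the first inequality in (19). Comparing the two statements gives $\Gamma+\mathcal E\lesssim L$. ∎

If $\lambda\ge\ell^{-K}$, then (18) or Lemma 6 gives $\Gamma\lesssim\ell^{2K+1}$.

If $\lambda<\ell^{-K}$ and $\lambda\sigma\le\ell^K$, apply (10) with $\alpha=-z'$ and $\beta=z$. We have $\sigma z+Cz^2-z^2/(2\lambda)\le\lambda V/2+C'\lambda^2V$, and likewise for $z',\kappa$. Since $G\ge\eta V/2-C\lambda^2V$, we obtain $\Gamma\lesssim\ell^{2K}$.

From now on, assume
$$\lambda<\ell^{-K},\qquad\zeta:=\lambda\sigma>\ell^K.$$

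**Proposition 3.** *In this situation there are an additive $S$ and a number $L_1\lesssim\ell^{2K+1}/\lambda$ such that*
$$\delta(S)\le L_1,\qquad\mu_B(S<t_1-L_1)\le n^{-4},\qquad\mu_A(S>t_0+L_1)\le n^{-4}.$$

This proposition completes the proof of Theorem 1. Indeed, take $\beta=z+2n^{-4}$, $\alpha=-z'-2n^{-4}$ and $\tilde f=(1-\lambda)f+\lambda S$. By (11),
$$(1-\lambda)r+\lambda(\Theta_{\lambda,\kappa}-3L_1)\le\Delta_{\tilde f}(\alpha,\beta)\le\Theta_{\lambda,\kappa}+C\ell.$$
Hence $\Gamma\lesssim\ell+\lambda L_1$.

To prove Proposition 3, we take $S=\sum_is_i=S^{\mu_B}$ and put $\rho=\mu^{\lambda S}$, $\omega=\mu^{-\kappa S}$. For an admissible $\nu$ with minimisers $h_i$, let
$$Q_\nu=\sum_i\|h_i-s_i\|^2,$$
and write $Q_B$ when $\nu=\mu_B$. By (17) and (6), respectively,
$$D(\nu\|\rho)=\lambda\,\mathbb E_\nu[t_1-S]+O(\ell),\tag{20}$$
$$\delta(S)\le\sum_i\mathbb E\,e_{p_i}(h_i)+C\lambda\,\mathbb EQ_B,\tag{21}$$
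where $p_i,h_i$ in (21) are those of $\mu_B$.

### B. Comparable multipliers

Suppose $\kappa>\ell^{-K}\lambda$, and use a fixed order throughout this subsection. Let $k_i$ minimise $\delta(g)+D(q_i\|\mu^{-\kappa g})/\kappa$. By (18), Lemma 4 and its mirror image,
$$\sum_i\mathbb E\|h_i-k_i\|^2\lesssim\ell/\kappa^2$$
for all choices of $\nu$ and $\nu'$.

The functions $h_i$ and $k_i$ are independent. Taking $\nu=\mu_B$, Jensen's inequality gives $\sum_i\mathbb E\|k_i-s_i\|^2\lesssim\ell/\kappa^2$ for every $\nu'$. The triangle inequality then gives $\mathbb EQ_\nu\lesssim\ell/\kappa^2$ for every $\nu$.

By (4), (18) and the chain rule, $D(\nu\|\rho)\lesssim\ell^{2K+1}$ and $D(\nu'\|\omega)\lesssim\ell$. By (20) and its analogue for $A$, both $\mathbb E_\nu[t_1-S]$ and $\mathbb E_{\nu'}[S-t_0]$ are at most $C\ell^{2K+1}/\lambda$. If either exceptional event in Proposition 3 had conditional measure at least $n^{-5}$, conditioning on it would contradict this. The bound on $\delta(S)$ follows from (21).

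### C. Unequal multipliers

Suppose $\kappa\le\ell^{-K}\lambda$, so that Lemma 6 applies. It already gives the assertion about $A$. Put
$$w=\ell^{-1}\min(\sigma,1/\kappa)\ge L.$$

**Step 1: a rough bound.** We show that every admissible $\nu$ satisfies
$$\mathbb EQ_\nu\le w^2/\ell.\tag{22}$$

If $\kappa\sigma\ge\ell^{-10}$, apply Lemma 6 to a fair choice between $\mu_B$ and $\nu$. Its additive function is $(S+S^\nu)/2$. Jensen's inequality and the triangle inequality give $\mathbb EQ_\nu\lesssim L/\kappa$, which implies (22).

Now let $\kappa\sigma<\ell^{-10}$. By (19), Lemma 1 and (7), $t'\ge M_{-2\kappa}(S)-z'^2/(4\kappa)-C\ell$. Hence $z'^2\lesssim\kappa^2V+\kappa L$, and $\mu(A)\ge1/2-C\ell^{-10}$.

For a centred additive $S'$, put $a(S')=-\mathbb E_\mu[S'\mathbf 1_A]$. Berry–Esseen gives $a(S')\le\|S'\|/\sqrt{2\pi}+C$. We claim that every admissible $\nu$ satisfies
$$a(S^\nu)\ge(1-C\ell^{-5})\sigma/\sqrt{2\pi}.\tag{23}$$
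Given this, linearity of $a$ yields $\|S+S^\nu\|\ge2(1-C\ell^{-5})\sigma$. Then $\mathbb EQ_\nu\le2V-2\operatorname{Cov}(S,S^\nu)\lesssim\ell^{-5}V$, which implies (22).

To prove (23), let $I=\{j:\theta_j<\theta\}$ for a threshold $\theta$. Let $p_i^\theta$ be the law of $X_i$ given $I\setminus\{i\}$ and $X_{I\setminus\{i\}}$, and let $h_i^\theta$ be its minimiser. Since $p_i=p_i^{\theta_i}$ and $\mathcal E\lesssim L$, there is a $\theta\le\zeta^{-3/2}$ with
$$\sum_i\mathbb E\,e_{p_i^\theta}(h_i^\theta)\lesssim\zeta^{3/2}L=\ell\zeta^{-1/2}\lambda V.$$
Fix this $\theta$ and put $S^*=\sum_{i\notin I}\mathbb E[h_i\mid I,X_I]$.

We first bound $\|S^*\|$ from below. For centred Lipschitz $g,h$ on $\mathcal X_i$ and any $p$, the entropy inequality relative to $\mu^{\lambda h}$ gives
$$\langle g,p\rangle=\lambda\operatorname{Cov}(g,h)+O\big(\lambda^2v_i+\sqrt{\lambda v_ie_p(h)}+\lambda e_p(h)\big).$$
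Use this with $g=h_i^\theta$, once for $(p_i^\theta,h_i^\theta)$ and once for $(p_i,h_i)$. For $i\notin I$, the left sides have the same conditional mean given $(I,X_I)$. Also, (3) gives $\|h_i^\theta\|^2\ge(1-C\lambda)v_i-C\delta(h_i^\theta)/\lambda$. Summing over $i\notin I$, we obtain
$$\mathbb E\operatorname{Cov}\Big(\sum_{i\notin I}h_i^\theta,\,S^*\Big)\ge(1-\ell^{-10})V.$$
By Cauchy–Schwarz, $\mathbb E\|S^*\|\ge(1-\ell^{-10})\sigma$.

Next we show that $S^*$ is almost nonpositive on $A$. Condition on $(I,X_I)$, and apply Lemma 5 to $f(X_I,\cdot)$ and the conditional law of the other coordinates. By (17), the relative entropy of this law is at most
$$z^2/2+C\ell-\log(d\nu_I/d\mu_I)(X_I).$$
The negative part of the last logarithm has mean at most one. Moreover $D(\mu\|\mu^{-\kappa S^*})\lesssim1$, so the remainder in (16) satisfies $\mathbb E_\mu\xi_+\lesssim1/\lambda$. For an independent $Y\sim\mu$, we conclude that
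$$\mathbb E\big(S^*(Y)-f(X_I,Y_{I^c})\big)_+\lesssim L.$$
By (4) and the chain rule, $\mathbb ED(\nu_I\|\mu_I)\lesssim\ell+\lambda^2\theta V$. The entropy inequality and Bernstein's bound on the coordinates in $I$ give $\mathbb E|f(X_I,Y_{I^c})-f(Y)|\lesssim L+\lambda\theta V$. Since $f=0$ on $A$, the random number $b=\mathbb E_\mu[S_+^*\mathbf 1_A]$ has mean $O(\sigma\zeta^{-1/2})$.

With $x=\sigma\zeta^{-1/4}\ge1$, Markov's inequality and Berry–Esseen give
$$\mu(\{S^*\le0\}\setminus A)\le\mu(S^*\le x)-\mu(A)+b/x\le Cx/\|S^*\|+C\ell^{-10}+b/x.$$
Now $a(S^*)=\mathbb E_\mu S_-^*-\mathbb E_\mu[S_-^*\mathbf 1_{A^c}]-b$. By Cauchy–Schwarz, the middle term has mean $O(\sigma\ell^{-5})$. Thus $\mathbb Ea(S^*)\ge(1-C\ell^{-5})\sigma/\sqrt{2\pi}$. The average of $S^*$ over $(I,X_I)$ differs from $S^\nu$ by at most $\theta\sigma$ in norm, and (23) follows.

**Step 2: an upper bound on $f$.** Put $u=S-t'$ and $R=f-u$. For a large constant $C_3$, define
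$$\omega^x=\bigotimes_i\big(\omega_i+x(\rho_i-\omega_i)\big),\qquad|x|\le x_1:=C_3\ell/\zeta.$$
We prove that
$$\mathbb E_{\omega^{x_1}}\min(R_+,w)\lesssim\ell L+\mathbb EQ_B/w.\tag{24}$$

By (21) and (22), $\delta(S)=o(\lambda V)$. Hence $\|S\|\asymp\sigma$, and $W:=\mathbb E_\rho S-\mathbb E_\omega S\asymp\lambda V$.

By (19), $\mathbb E_\omega[e^{\kappa u}\mathbf 1_{\{u\le0\}}]\ge1/n$, so $\omega(-2\ell/\kappa\le u\le0)\ge1/(2n)$. Bernstein's bound gives $\mathbb E_\omega u\le C\sigma\ell$. If $\kappa\sigma\ge1$, it also gives $\mathbb E_\omega u\ge-C\sigma\ell$. If $\kappa\sigma<1$, this lower bound follows from $t'\le\mathbb E_\omega S+C\kappa V+CL$. Since $\mathbb E_{\omega^x}u=\mathbb E_\omega u+xW$, a large $C_3$ ensures
$$\omega^{x_1}(u<1)\le1/n,\qquad\omega^{-x_1}(u>-w)\le1/n.\tag{25}$$

Let $E=\{-w<u\le0\}\setminus A$. By (19), $\mu(E)\le\mu(-CL<u\le0)$. The density of $\pi=\mu^{(x\eta-\kappa)S}$ varies by a bounded factor across these two sets, because $|x\eta-\kappa|\lesssim1/w$. Berry–Esseen therefore gives $\pi(E)\lesssim L/\sigma$.

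Write $\bar s_i=s_i-\langle s_i,\omega_i\rangle$. Both $\omega_i^x$ and $\pi_i$ have density $1+x\eta\bar s_i+O(x_1\lambda^2(\bar s_i^2+v_i))$ with respect to $\omega_i$. It follows that
$$\mathbb E_\pi(d\omega^x/d\pi)^\ell\le\exp(C\ell^2x_1^2\lambda^4V)\le2.$$
Hölder's inequality gives $\omega^x(E)\le2\pi(E)^{1-1/\ell}\lesssim L/\sigma$.

Consider the Lipschitz functions
$$F_1=\big(\max\{u,\min(f,u+w)\}-1\big)_+,\qquad F_0=(u+1)_+.$$
For any $F$, the derivative of $\mathbb E_{\omega^x}F$ in $x$ is the $\omega^x$-mean of
$$\mathcal DF(y)=\sum_i\langle F(y_{-i},\cdot),\rho_i-\omega_i\rangle.$$

By (6), $\mathcal DF_1\le W+\delta(S)$ everywhere. On $\{u\le0\}\setminus E$, all sections of $F_1$ vanish, so $\mathcal DF_1=0$ there. On $\{u>0\}$ we have $\mathcal DF_0=W$. Elsewhere $\mathcal DF_0\ge0$, since the sections of $F_0$ and the ratio $d\rho_i/d\omega_i$ both increase with $s_i$. Therefore
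$$\frac d{dx}\mathbb E_{\omega^x}(F_1-F_0)\le\delta(S)+C\lambda VL/\sigma.$$

We have $-2\le F_1-F_0\le w\mathbf 1_{\{u>-w\}}$, and $F_1-F_0=\min(R_+,w)-2$ on $\{u\ge1\}$. Integrating over $[-x_1,x_1]$ and using (25) and (21) proves (24).

**Step 3: a lower bound on $f$.** Let $X\sim\nu$ be admissible, and write $\omega^*=\omega^{x_1}$. Following Marton's construction, draw $Y_i$ together with $X_i$ from an optimal coupling of $p_i$ and $\omega_i^*$. Then $Y\sim\omega^*$. Define
$$\begin{aligned}Z_1&=\sum_i\big[d_i(X_i,Y_i)-h_i(X_i)+h_i(Y_i)\big]\ \ge0,\\ Z_2&=\lambda^{-1}\sum_i\log(dp_i/d\mu^{\lambda h_i})(X_i),\\ N&=\sum_i\big[(h_i-s_i)(Y_i)-\langle h_i-s_i,\omega_i^*\rangle\big].\end{aligned}$$
Since $\mathbb EZ_2\le\mathcal E$ and $\mathbb Ee^{-\lambda Z_2}\le1$, we have $\mathbb E|Z_2|\lesssim L$.

By Kantorovich duality, the conditional mean of the $i$th term of $Z_1$ is $\langle g-h_i,p_i-\omega_i^*\rangle$ for some Lipschitz $g$. By (14), (2) and Lemma 4, this is at most
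$$\begin{aligned}&e_{p_i}(h_i)-e_{p_i}(g)+\langle g-h_i,\mu^{-\kappa h_i}-\omega_i^*\rangle\\&\quad\le e_{p_i}(h_i)-c\lambda\|g-h_i\|^2+C\|g-h_i\|\big(\kappa\|h_i-s_i\|+x_1\lambda\sqrt{v_i}\big).\end{aligned}$$
Hence $\mathbb EZ_1\lesssim L+\kappa^2\mathbb EQ_\nu/\lambda+x_1^2\lambda V\lesssim\ell L$.

The chain rule for densities gives
$$\sum_i\big[h_i(X_i)-M_\lambda(h_i)\big]=\lambda^{-1}\log(d\nu/d\mu)(X)-Z_2.\tag{26}$$
By (2) and (6),
$$\begin{aligned}M_\lambda(h_i)&\le G_i+M_{-\kappa}(s_i)+\langle h_i-s_i,\omega_i\rangle,\\ \langle h_i-s_i,\omega_i^*-\omega_i\rangle&\ge-x_1\big(\delta(h_i)+C\lambda\|h_i-s_i\|^2\big).\end{aligned}$$
Insert these relations and (17) into $f(Y)\ge r-d(X,Y)$. The result is
$$R(Y)\ge N-Z_3,\qquad Z_3\ge0,\qquad\mathbb EZ_3\lesssim\ell L+x_1\lambda\,\mathbb EQ_\nu.\tag{27}$$

The variable $N$ is the final value of a martingale with increments bounded by two and predictable variation $\asymp Q_\nu$. Put $m=\mathbb E|N|=2\mathbb EN_+$. Since $N_+\le\min(R_+(Y),w)+Z_3+N^2/w$, (24) gives
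$$m\lesssim\ell L+(\mathbb EQ_\nu+\mathbb EQ_B)/w.\tag{28}$$

Stop the martingale when its modulus reaches $10(m+1)$. This happens with probability at most $1/10$, and the stopped martingale has second moment at most $(10m+12)m$. Thus $Q_\nu\lesssim(m+1)^2$ with probability at least $0.8$.

Let $\Xi=\sum_i\log(d\mu^{\lambda h_i}/d\rho_i)(X_i)$. The $\chi^2$ bound between tilts, applied one coordinate at a time, gives
$$\mathbb E\exp(\Xi-\lambda Z_2-C\lambda^2Q_\nu)\le1.$$
Each of the following three events therefore has probability at least $0.9$:
$$\Xi\le\lambda Z_2+C\lambda^2Q_\nu+3,\qquad Z_2\le CL,\qquad\log(d\nu/d\mu)(X)\ge z^2/2-3.$$
For the last event we used $\mu(B)\le e^{-z^2/2}$. By (26), $\Xi=\log(d\nu/d\mu)(X)-\lambda Z_2-\lambda(S(X)-M_\lambda(S))$. Hence some point $y$ in the support of $\nu$ satisfies
$$t_1-S(y)\le C\big(L+\lambda(m+1)^2\big).\tag{29}$$

**Step 4: iteration.** Order $B$ by increasing $S$, and cut $\mu_B$ into consecutive pieces of mass $n^{-5}$, splitting atoms if necessary. Their normalisations $\nu_1,\nu_2,\dots$ are admissible. Let $b_j$ be the maximum of $(t_1-S)_+$ on the support of $\nu_j$. Then $b_1\le2n$.

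For $j\le3\ell$, the means of $t_1-S$ under $\nu_j$ and under $\mu_B$ are at most $b_j+1$. By (4), the chain rule and (20),
$$\mathbb EQ_{\nu_j}+\mathbb EQ_B\lesssim(L+b_j)/\lambda.\tag{30}$$
Apply (29) to $\nu_j$, and use (28), (22) and (30). We obtain
$$b_{j+1}\lesssim\lambda\ell^2L^2+(L+b_j)/\ell.$$
For large $n$, this gives $b_{j+1}\le C\ell^4/\lambda+b_j/2$. Thus $b_j\lesssim\ell^4/\lambda$ at $j=\lceil2\ell\rceil+1$.

The preceding pieces have total mass at most $n^{-4}$, which proves the assertion about $B$. Finally, (30) and (21) give $\delta(S)\lesssim\ell^4/\lambda$. This completes the proofs of Proposition 3 and Theorem 1. ∎

## VII. Deviations from the Mean

*Proof of Theorem 2.* By (3) and (7), $\Theta(z,0)=\sigma z+O(z^2)$. The same estimate holds for $T_S(z)$ when $S$ is centred and $\|S\|=\sigma$. Also, $\sigma\mathbb E(Z-z)_+\le1$ for $z\ge\ell$.

For the lower bound, take $t=T_S(z)-C\ell$ and $f=\min(S,t)$. By Lemma 1, $r^*(z)\ge\mathbb E(t-S)_+$. If $z\ge\ell$, choose $S$ optimal for $\Theta(z,0)$. If $z<\ell$, choose $\|S\|=\sigma$ and apply Berry–Esseen, noting that $\mathbb E(z-Z)_+=z+\mathbb E(Z-z)_+$.

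For the upper bound, let $\mathbb E_\mu f=0$ and let $B=\{f\ge r\}$ have measure at least $\Phi(-z)$. Integrating the quantile function of $f$ gives
$$r\le\int_{-\infty}^z\Delta_f(\alpha,z)\,d\Phi(\alpha).\tag{31}$$
Together with (10), this settles $z\le\ell$. By monotonicity of $\Theta$, it also settles the case $\mu(B)\ge\Phi(-\ell)$. We may therefore assume $\mu(B)=\Phi(-z)$ with $z\ge\ell$.

By Lemma 2, it suffices to take $z'=0$, $\kappa=1/n\le\lambda$ and $r=\Theta_{\lambda,\kappa}+\Gamma$ with $\Gamma\ge0$, and to bound $\Gamma$. If $\lambda<\ell^{-K}$ and $\lambda\sigma\le\ell^K$, use (31) and (10) as in Section VI-A.

Otherwise $\kappa\le\ell^{-K}\bar\lambda$. For an admissible $\nu$, put $S=S^\nu$, $\omega=\mu^{-\kappa S}$ and $R=f-S+t_0$. Lemma 5 gives
$$R\ge\Gamma+c\mathcal E-CL-\xi.$$
Since $\kappa V\le1$, the means of a Lipschitz function under $\omega$ and $\mu$ differ by $O(1)$. Hence $\mathbb E_\omega R=O(1)$, and therefore
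$$\Gamma+\mathcal E\lesssim L,\qquad\mathbb E_\omega|R|\lesssim L.$$
This finishes the proof if $\lambda\ge\ell^{-K}$.

If $\lambda<\ell^{-K}$, take $S=S^{\mu_B}$ and run Step 3 with $x_1=0$ and $t'=t_0$. The derivations of (27) and (29) use only that $f\ge r$ on $B$, that $\mathcal E\lesssim L$, and that $\kappa^2Q_\nu$ has bounded mean. Here (27) gives $m\lesssim\ell L$ directly.

As in Step 4, (29), (30) and (21) now give $L_1\lesssim\ell^4/\lambda$ with $\delta(S)\le L_1$ and $\mu_B(S<t_1-L_1)\le n^{-4}$.

Let $\beta=z+2n^{-4}$. The centred function $\tilde f=(1-\lambda)f+\lambda S$ is at least
$$(1-\lambda)r+\lambda(\Theta_{\lambda,\kappa}-2L_1-C)$$
with probability at least $\Phi(-\beta)$. By (31) applied to $\tilde f$, and by (12), this number is at most $\Theta_{\lambda,\kappa}+C\ell$. The term $-\sigma'\alpha$ contributes only $\sigma'\Phi'(\beta)\le1$ to the integral. Hence $\Gamma\lesssim\ell^4$. ∎

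## VIII. Identical Factors

Fix one finite factor of diameter at most one, with at least two points. Let
$$\psi(\lambda)=\max_g\log\mathbb Ee^{\lambda(g-\mathbb Eg)},\qquad I(t)=\sup_{\lambda\ge0}\{\lambda t-\psi(\lambda)\},$$
where $g$ ranges over its Lipschitz functions. Let $a_n(r)$ be the largest measure of a set at distance at least $r$ from a set of measure at least $1/2$ in the $n$th power. The asymptotics of $\log a_n(r)$ for $r\gg\sqrt n$ were found in [9]. Theorem 1 gives those of $a_n(r)$ itself, for almost all sublinear scales of $r$.

**Corollary 1.** *If $0<r=o\big(n/(\log n)^C\big)$, then*
$$a_n(r)=(1+o(1))\,\Phi\Big(-\sqrt{2nI(r/n)}\Big).$$

*Proof.* In this proof, constants may depend on the factor. Put $y(r)=\sqrt{2nI(r/n)}$. By Lemma 2,
$$\Theta(z,0)=\inf_{\lambda>0}\frac{n\psi(\lambda)+z^2/2}\lambda+O(1),$$
so $\Theta(y(r),0)=r+O(1)$ for small $r/n$. By Theorem 1, $a_n(r)$ lies between the values of $\Phi(-y(\cdot))$ at $(r\pm C\ell^C)_+$.

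Since $I$ is convex and $I(t)\asymp t^2$ near zero, $y$ is $O(n^{-1/2})$-Lipschitz in this range. The shift therefore changes $\log\Phi(-y)$ by $O\big((\sqrt n+r)\ell^C/n\big)=o(1)$. ∎

**Example 1.** Let $\mu=\operatorname{Ber}(p)^{\otimes n}$ with $p\le1/2$ and the Hamming metric. For $0\le u\le1-p$, put $z^2=2nD(\operatorname{Ber}(p+u)\|\operatorname{Ber}(p))$. Raising $p$ by a given amount costs no more entropy than lowering it by that amount, so convexity gives $\Theta(z,0)=nu$. By Theorem 2, the largest deviation from the mean that a function with differences bounded by one reaches with probability at least $\Phi(-z)$ is
$$nu+\sqrt{np(1-p)}\,\mathbb E(Z-z)_++O\big((\log n)^C\big),$$
uniformly in $p$ and $u$.
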